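# A Simpler Analysis of the Scaling Network Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahuja and Orlin proved that the network simplex algorithm with their scaling pivot rule, started from a strongly feasible basis, solves a minimum cost flow problem with integer data in O(nmU log C) pivots and O(m²U log C) time. Here n and m are the numbers of nodes and arcs, U bounds the capacities, and C bounds the absolute costs. We derive both bounds from one fact: for each node, at most 4mU pivots of a scaling phase change the flow or the tree path from that node to the root. To prove it, we add half a unit of flow along this path and follow the cost of the result. The count treats degenerate and non-degenerate pivots alike and replaces both perturbation arguments of the original proof. We also recover the bounds of O(n² log C) pivots and O(nm log C) time for feasible assignment problems and for shortest path problems without negative cycles.

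**Subject Classification.** Networks/Graphs: analysis of simplex pivot rules.

**Keywords:** Minimum cost flow, Network simplex algorithm, Scaling, Degeneracy, Strongly feasible basis.

---

This paper gives a simpler proof of the main theorem of Ahuja and Orlin [1988], which bounds the number of pivots and the running time of the *scaling network simplex algorithm*. The pivot rule and the bounds are theirs.

Let G = (N, A) be a directed network with n nodes, none of them isolated, and m arcs. The supplies b(i), capacities $u_{ij}$ and costs $c_{ij}$ are integers, with $0 \le u_{ij} \le U$ and $|c_{ij}| \le C$. We take C ≥ 2, use logarithms to base 2, and count arithmetic operations at unit cost. The list A(i) holds the arcs entering or leaving node i, and deg(i) is its length.

Cunningham [1976] introduced strongly feasible bases to prevent cycling and related them to a perturbation of the supplies. Orlin [1985] used this relation to bound the number of pivots under Dantzig's rule. Ahuja and Orlin [1988, 1992] relaxed Dantzig's rule by scaling, which makes an entering arc cheap to find. Later, Orlin [1997] obtained a polynomial primal network simplex algorithm, and Sokkalingam, Sharma and Ahuja [1997] analyzed a minimum ratio rule. For general linear programs, Kitahara and Mizuno [2013] bounded the number of distinct basic solutions visited, and Kukharenko and Sanità [2026] gave a rule that also limits degenerate pivots. These later results concern other rules or leave degenerate pivots uncounted.

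The only earlier proof of the theorem that we know is Ahuja and Orlin's. (We compare with their 1988 text. Of the 1992 version we have seen only the abstract, which states the same theorem.) They first show that strong feasibility is equivalent to feasibility under a class of perturbations. They count non-degenerate pivots directly, and degenerate pivots by adding 1/n to each supply other than the root's. For the running time they use a second perturbation, deg(i)/2m. They compute the flow that a degenerate pivot would then carry, and charge arc scans to the resulting fall in the perturbed objective.

We replace these steps with a single count. Fix a node v, and add to the basic flow half a unit along the tree path from v to the root. A pivot that changes this vector pushes at least half a unit around the pivot cycle, so it lowers the vector's cost substantially. This can happen only 4mU times in a phase. Summing over v bounds the pivots, and summing with weights deg(v) bounds the time.

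The argument borrows three things. The half unit can be viewed as a perturbation confined to one node, although it does not remove degeneracy. Our Lemma 2 is a form of the optimality gap estimate of Orlin [1985] and Ahuja and Orlin [1988]. Finally, the latter paper already counts node by node for shortest paths, where there is no degeneracy. Our contribution is Lemma 1, which makes such a count possible for general flows.

Section 1 proves the main theorem using only the elementary facts about the network simplex method recalled in Section 1.1. Sections 2 and 3 treat the two special cases.

## 1. The Minimum Cost Flow Problem

### 1.1 Background

The problem is to minimize $cx = \sum c_{ij}x_{ij}$ subject to

$$\sum_{j:(i,j)\in A} x_{ij} - \sum_{j:(j,i)\in A} x_{ji} = b(i) \quad (i \in N), \qquad 0 \le x \le u.$$

We discard arcs of capacity zero. A *circulation* is a vector on the arcs, with entries of either sign, whose net outflow is zero at every node.

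A *step* is a traversal of an arc in one of its two directions. The forward step on (i, j) has cost $c_{ij}$ and residual capacity $u_{ij} - x_{ij}$. The backward step has cost $-c_{ij}$ and residual capacity $x_{ij}$, and sending flow along it decreases $x_{ij}$. A step is *open* if its residual capacity is positive.

A *basis* (**B**, **L**, **U**) partitions A into a spanning tree **B**, rooted at node 1, and two sets of nonbasic arcs. Arcs in **L** carry no flow and arcs in **U** are full. The supplies then determine the flow x, which is integral. Let P(v) be the tree path from v to the root, pred(v) the node after v on this path, and D(v) the set of nodes whose paths contain v. The basis is *strongly feasible* if x is feasible and every step of every path P(v) is open.

The *potential* π(v) is the cost of P(v). The *reduced costs* $\bar c_{ij} = c_{ij} - \pi(i) + \pi(j)$ vanish on **B**. An arc of **L** with $\bar c_{ij} < 0$, or of **U** with $\bar c_{ij} > 0$, has *violation* $|\bar c_{ij}|$. All other arcs have violation zero. A feasible basis in which all violations are zero is optimal.

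A *pivot* starts from an entering arc with violation δ > 0. Let k → l be the open step on this arc, and let w be the first node common to P(k) and P(l). The cycle W runs down the tree from w to k, across to l, and up the tree to w. Its cost is −δ. The pivot sends the largest feasible amount θ ≥ 0 around W. The leaving arc is that of the last step of W, counted from w, that is then not open.

**Observation 1** (Cunningham [1976]). A pivot preserves strong feasibility.

Indeed, tree arcs outside W keep their flows and their directions toward the root. Within W, the new tree leads to w forward along the part after the leaving arc, and in reverse along the part before it. The former steps are open by the choice of the leaving arc. The latter are open if θ > 0, since flow has just been sent the other way. If θ = 0, the leaving arc lies between w and k, because the rest of W is open. The reversed steps then belong to the old path P(k), so they are open too.

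### 1.2 Scaling Pivot Rule

The algorithm of Ahuja and Orlin has 1 + ⌈log C⌉ phases, one for each value of a parameter Δ. In the Δ-phase an arc is *eligible* if its violation is at least Δ/2.

```
algorithm SCALING NETWORK SIMPLEX;
begin
    start from a strongly feasible basis;
    for Δ := 2^⌈log C⌉, ..., 4, 2, 1 do
    begin
        S := N;
        while S ≠ ∅ do
        begin
            remove any node i from S;
            for each arc of A(i) in turn do
                if the arc is eligible then pivot on it, and
                    put in S all nodes whose potentials changed;
        end;
    end;
end;
```

**Observation 2.** No arc is eligible when a phase ends.

To see this, consider the last inspection of an arc in the phase. After that inspection, and the pivot if there is one, the arc is not eligible. It could become eligible only through a change in its reduced cost. Such a change would put one of its ends in S and cause another inspection.

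Thus every phase but the first begins with all violations below Δ. The last phase ends with all violations below 1/2. Since they are integers, the final flow is optimal.

### 1.3 The Half-Unit Technique

Fix a node v. We say that a pivot *touches* v if it changes x or P(v). For the analysis only, associate with each basis the vector

$$y = x + \text{half a unit of flow along } P(v).$$

**Observation 3.** The vector y has the following properties.

(a) Its entries are multiples of 1/2, and it agrees with x on the nonbasic arcs.

(b) It satisfies 0 ≤ y ≤ u, because each step of P(v) has residual capacity at least 1.

(c) Its net outflow at each node is the same for all bases.

(d) It changes exactly at the pivots that touch v. Indeed, y determines P(v), which consists of the arcs where y is fractional, and hence it also determines x.

**Lemma 1.** *A pivot of the Δ-phase that touches v lowers cy by at least Δ/4.*

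**Proof.** By (a) and (c), the change in y is a circulation supported on the old tree and the entering arc. It therefore consists of λ units sent around W, where λ is a multiple of 1/2. On the entering arc y was at a bound, so by (b) it can move only in the direction k → l. Hence λ ≥ 0, and (d) gives λ ≥ 1/2. The cost falls by λδ ≥ (1/2)(Δ/2). ■

The next lemma limits the total fall during a phase.

**Lemma 2.** *Let y and y′ be any vectors between 0 and u whose difference is a circulation. Suppose that y agrees with x on the nonbasic arcs at the start of the Δ-phase. Then*

$$cy - cy' \le \Delta \sum_{(i,j)\in A} |y_{ij} - y'_{ij}|.$$

**Proof.** In the first phase this holds because $|c_{ij}| \le \Delta$. In a later phase, use the basis at the start of the phase. Potentials cancel on a circulation, so $cy - cy' = \sum \bar c_{ij}(y_{ij} - y'_{ij})$. A term can be positive only for an arc of **L** with $\bar c_{ij} < 0$ or an arc of **U** with $\bar c_{ij} > 0$. For such arcs $|\bar c_{ij}| < \Delta$ by Observation 2. ■

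### 1.4 Complexity Analysis

Let t(v) be the number of pivots of a phase that touch v. Let y and y′ be the vectors of Section 1.3 at the start of the phase and after its last pivot. (The phase is finite by Lemma 1, since every pivot touches some node and there are finitely many bases.) Lemmas 1 and 2 give

$$t(v) \;\le\; 4\sum_{(i,j)\in A} |y_{ij} - y'_{ij}| \;\le\; 4mU. \tag{1}$$

Summing over the nodes, we find that a phase has at most 4nmU pivots.

For the time bound, we check that work is needed only at touched nodes. We store x, π, the status of each arc, and each node's arc to its predecessor. The set S is a list with membership flags.

**Lemma 3.** *A pivot can be performed in time proportional to the total degree of the nodes it touches.*

**Proof.** Walk up P(k) to the first node q for which the tree step pred(q) → q is not open, taking q = 1 if there is none. List D(q) by searching down the tree through the lists A(·). Since D(q) contains the walk, the time spent is proportional to the total degree of D(q).

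The only steps of W that can fail to be open lie between w and k. Hence θ = 0 exactly when q is strictly below w, that is, when l ∉ D(q).

If l ∈ D(q), the pivot changes x and touches every node. We may then spend O(m) time, which suffices to perform it and recompute all stored data.

If l ∉ D(q), the arc between q and pred(q) leaves. Reverse the predecessors along the walk, attach k to l by the entering arc, and subtract δ from the potentials in D(q). Every node of D(q) is touched, because its path used the leaving arc. ■

A potential π(v) changes only when v is touched, so the main loop scans A(v) at most 1 + t(v) times in a phase. By Lemma 3 and (1), the whole phase takes time

$$O\Big(\sum_{v\in N} (1 + t(v))\deg(v)\Big) = O(m^2U). \tag{2}$$

Adding up the phases proves the main theorem.

**Theorem 1.** *For integer data, and from any strongly feasible basis, the scaling network simplex algorithm finds a minimum cost flow using O(nmU log C) pivots and O(m²U log C) time.* ■

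**Remark.** Ahuja and Orlin take the starting basis as given. For any feasible instance, the following standard preparation takes O(m²U) time, so the bounds still hold when no basis is supplied.

First find an integral feasible flow with at most mU path augmentations. Call an arc *free* if both its steps are open. While the free arcs contain a cycle, push flow around it until one of them reaches a bound. After at most m rounds they form a forest.

Any other feasible flow differs from the present one by flows around cycles of open steps. Hence arcs joining different strong components of the graph of open steps have the same flow in every feasible solution. Remove these arcs, adjust b, and treat the components separately.

In each component, choose a root and begin with the tree of free arcs that contains it. While some node is missing, strong connectivity gives an open step from a missing node into the current tree. Add its arc, together with the tree of free arcs containing that node. The result is a strongly feasible basis.

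## 2. The Assignment Problem

Here N consists of two sets N₁ and N₂ of n/2 nodes each, with supplies 1 and −1 respectively. All arcs go from N₁ to N₂ and have infinite capacity. We assume that a perfect matching exists.

The preparation above takes O(nm) time, since n/2 augmentations suffice and the free arcs then form a matching. Each resulting component is again an assignment problem. Every cycle has a backward step, so θ is always finite, and Lemmas 1–3 apply unchanged.

The entries of x sum to n/2, and P(v) has fewer than n arcs. The entries of y are therefore non-negative with sum at most n, and likewise for y′. The first inequality in (1) gives t(v) ≤ 8n. A phase thus has at most 8n² pivots, and the sum in (2) is O(nm).

**Theorem 2.** *For a feasible assignment problem with integer costs, the scaling network simplex algorithm uses O(n² log C) pivots and O(nm log C) time.* ■

## 3. The Shortest Path Problem

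Now b(1) = n − 1, all other supplies are −1, and capacities are infinite. We assume that every node is reachable from node 1 and that no directed cycle has negative cost. The feasible bases are the spanning trees directed away from node 1, and a graph search finds one. The tree arc into v carries |D(v)| > 0 units, so all these bases are strongly feasible.

If (k, l) enters, then k ∉ D(l), since otherwise W would be a negative directed cycle. The new tree is again directed away from node 1, so the old arc into l leaves. The paths from node 1 to the nodes of D(l) become cheaper by δ ≥ Δ/2, and no other path changes. There is no need to store x, so the pivot takes time proportional to the total degree of D(l).

Apply Lemma 2 to the unit flows along the tree from node 1 to v, at the start and at the end of a phase. It shows that the cost of this path falls by at most 2nΔ. Hence v belongs to D(l) in at most 4n pivots of the phase. Summing over v, first without weights and then with weights deg(v), gives O(n²) pivots and O(nm) time per phase.

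**Theorem 3.** *If the costs are integers, no directed cycle is negative, and all nodes are reachable from node 1, then the scaling network simplex algorithm finds a shortest path tree using O(n² log C) pivots and O(nm log C) time.* ■

## 4. Conclusions

The relation to the original proof can be stated briefly. Adding $\varepsilon_v$ to the supply of each non-root node v, with the balance taken at the root, turns the cost of a basis into $cx + \sum_v \varepsilon_v \pi(v)$. Each perturbation therefore controls one weighted sum over the nodes, and Ahuja and Orlin use one for the pivots and another for the time. The quantity $cy = cx + \pi(v)/2$ is monotone for each node separately, so (1) bounds all such sums at once.

The proof of (1) does not depend on how an eligible arc is chosen, provided that a phase ends only when none remains. It therefore also bounds the pivots of Dantzig's rule with strongly feasible bases. It further shows that mU can be replaced by the sum of the capacities in the pivot bound.
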